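\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Convergence Rates of\\ Inexact Proximal-Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt, Le Roux and Bach showed that basic and accelerated proximal-gradient
methods keep their error-free convergence rates when the errors in the gradient
and in the proximal subproblem decay quickly enough. We give a short,
self-contained proof of all four of their bounds. It rests on one observation:
an inexact step increases the square root of the usual potential by at most
$\sqrt2$ times the size of the error. No $\ve$-subdifferentials, no lemma on
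nonlinear recursions and no preliminary bound on the iterates are needed. The
assumptions and algorithms are unchanged, and three of the four bounds improve.
\end{abstract}

\section{Introduction}

Many estimation problems in machine learning and signal processing take the form
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\ f(x):=g(x)+h(x),
\end{equation}
with a smooth convex loss $g$ and a convex, possibly non-smooth, regularizer
$h$. Proximal-gradient methods alternate a gradient step on $g$ with a proximal
step on $h$. They converge at the rate $O(1/k)$, or $O(1/k^2)$ with
acceleration~\cite{BT,Tseng}. For regularizers such as total variation or
overlapping group norms, the proximal step is itself computed by an iterative
solver, and is therefore inexact.

Schmidt, Le Roux and Bach~\cite{SLB} quantified the effect of this inexactness,
together with that of errors in the gradient. Their main result consists of four
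bounds, which cover the basic and the accelerated method for convex and for
strongly convex $g$. The proofs are considerably longer than in the error-free
case. The reason is that each error enters multiplied by a distance to the
solution, and this distance depends in turn on all the earlier errors.

In this work we avoid that difficulty by comparing each iterate with the exact
step from the same point, and by tracking the \emph{square root} of the
potential. On this scale the errors simply add up. After reviewing earlier
proofs (Section~\ref{sec:related}) and fixing the setting
(Section~\ref{sec:notation}), we state the bounds for convex objectives
(Propositions~\ref{p1} and~\ref{p2}) and for strongly convex objectives
(Propositions~\ref{p3} and~\ref{p4}). Each implies the proposition with the same
number in~\cite{SLB}. The Appendix contains the complete proofs.

\section{Related Work}\label{sec:related}

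The proofs of Propositions 1, 2 and 4 in~\cite{SLB} share a plan. The sum rule
for $\ve$-subdifferentials turns an approximate proximal point into an
approximate subgradient of $h$ (see also~\cite{SV}). The resulting inequalities
are summed. A lemma on sequences satisfying
$u_k^2\le S_k+\sum_{i\le k}\lambda_iu_i$ then bounds the distances to the
solution, and these bounds are substituted back into the sum. The accelerated
strongly convex case also takes several pages of quadratic expansions.

Aujol and Dossal~\cite{AD} extended this analysis to other momentum sequences.
The most streamlined version we know, for the accelerated convex case, is in the
work of Salzo on convergence of the iterates~\cite{Salzo}. It identifies the
sequence lemma as a discrete Bihari--LaSalle inequality and proves it more
directly. It still uses both that lemma and the $\ve$-subdifferential
description of the step~\cite[Proposition~1.2, Fact~2.3, Lemmas~3.3
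and~3.4]{Salzo}. Other analyses, such as~\cite{VSBV}, impose a stronger accuracy
criterion on the subproblem, and so do not recover the result of~\cite{SLB}.
The various criteria are surveyed in~\cite{BTB}.

Closest to our argument is the analysis of the accelerated proximal-\emph{point}
method by Lin, Mairal and Harchaoui~\cite{LMH}. They use strong convexity of the
subproblem at its exact minimizer in place of $\ve$-subgradients, and they treat
the momentum through convexity of the squared norm. We borrow both devices.
Their proof still accumulates the errors through a version of the sequence
lemma. Hamadouche et al.~\cite{HWWM} also compare with the exact proximal point,
and obtain bounds that involve the iterates or further assumptions on the errors.

Several other ingredients are known. Maia, Gutman and
Hughes~\cite[Corollary~2.5]{MGH} showed, by $\ve$-subdifferential calculus, that
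a gradient error can be absorbed into the proximal error. This is our
Lemma~\ref{lem:merge}, for which we give a direct proof. Our potentials are
rescalings of the standard error-free ones~\cite{BT,Tseng,CP}. Adding up errors
by the triangle inequality is classical for non-expansive
iterations~\cite{Rock}, and it is in essence how Proposition~\ref{p3} is proved
in~\cite{SLB}. Passing to the square root of an energy is likewise familiar from
perturbed differential equations~\cite[Lemme~A.5]{Brezis}. Our contribution is
Lemma~\ref{lem:step}, which applies this reasoning to a single inexact step with
the function value included, and the short derivation of the bounds that follows.

\section{Notation and Assumptions}\label{sec:notation}

We work in the setting of~\cite{SLB}, with $\|\cdot\|$ the Euclidean norm. The
function $g:\R^d\to\R$ is convex and its gradient $g'$ is $L$-Lipschitz, with
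$L>0$. We let $\mu\in[0,L]$ be a strong convexity constant of $g$, taking $\mu=0$
when only convexity is assumed, and we put $\gamma=\mu/L$. Thus, for all $y$
and $z$,
\begin{equation}\label{eq:g}
\frac\mu2\|z-y\|^2\le g(z)-g(y)-\ip{g'(y)}{z-y}\le\frac L2\|z-y\|^2,
\end{equation}
where the upper bound is the descent lemma~\cite[Lemma~1.2.3]{Nesterov}. The
function $h:\R^d\to\R\cup\{+\infty\}$ is proper, convex and lower
semi-continuous, and $f$ has a minimizer $x^*$.

The methods start from an arbitrary $y_0=x_0$. Iteration $k\ge1$ takes a gradient
step with an arbitrary error $e_k$,
\[
w_k=y_{k-1}-\frac1L\big(g'(y_{k-1})+e_k\big),
\]
and returns any point $x_k$ that solves the proximal subproblem to accuracy
$\ve_k\ge0$:
\begin{equation}\label{eq:step}
\frac L2\|x_k-w_k\|^2+h(x_k)\le\ve_k+\min_z\Big\{\frac L2\|z-w_k\|^2+h(z)\Big\}.
\end{equation}
In particular, $f(x_k)$ is finite for $k\ge1$. The methods differ only in the
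choice of $y_k$. We write (\textbf{H}) for the assumptions of this section. The
two errors will enter only through the number
\[
\eta_k=\frac{\|e_k\|}{L}+\sqrt{\frac{2\ve_k}{L}}.
\]

\section{Convergence Rates}\label{sec:rates}

The sums $A_k$, $\widetilde A_k$, $\bar A_k$ and $\widehat A_k$ below are those in
the statements of~\cite{SLB}, so that the bounds can be compared term by term.
We begin with convex objectives.

\begin{proposition}[Basic method -- Convexity]\label{p1}
Under \textup{(\textbf{H})}, let $y_k=x_k$. For every $k\ge1$,
\[
f\Big(\frac1k\sum_{i=1}^kx_i\Big)-f(x^*)\le
\frac{L}{2k}\Big(\|x_0-x^*\|+\sqrt2\,A_k\Big)^2,
\qquad A_k=\sum_{i=1}^k\eta_i .
\]
\end{proposition}

The rate $O(1/k)$ is thus preserved whenever $\sum_k\eta_k<\infty$. In place of
$\sqrt2A_k$, the bound of~\cite{SLB} has the larger quantity
$2A_k+(\frac2L\sum_{i\le k}\ve_i)^{1/2}$. With momentum, the $i$th error
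receives a weight of order $i$.

\begin{proposition}[Accelerated method -- Convexity]\label{p2}
Under \textup{(\textbf{H})}, let $y_k=x_k+\frac{k-1}{k+2}(x_k-x_{k-1})$. For every
$k\ge1$,
\[
f(x_k)-f(x^*)\le\frac{2L}{(k+1)^2}\Big(\|x_0-x^*\|+\sqrt2\,\widetilde A_k\Big)^2,
\qquad \widetilde A_k=\sum_{i=1}^ki\,\eta_i .
\]
\end{proposition}

This gives the rate $O(1/k^2)$ whenever $\sum_kk\eta_k<\infty$. In place of
$\sqrt2\widetilde A_k$, the bound of~\cite{SLB} has
$2\widetilde A_k+(\frac2L\sum_{i\le k}i^2\ve_i)^{1/2}$.

The remaining two bounds concern strongly convex $g$. In the limiting case
$\gamma=1$, they are to be read with the leading factor multiplied into the
sums, and with $0^0=1$.

\begin{proposition}[Basic method -- Strong convexity]\label{p3}
Under \textup{(\textbf{H})} with $\mu>0$, let $y_k=x_k$. For every $k\ge1$,
\[
\|x_k-x^*\|\le(1-\gamma)^k\big(\|x_0-x^*\|+\bar A_k\big),
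\qquad \bar A_k=\sum_{i=1}^k(1-\gamma)^{-i}\eta_i .
\]
\end{proposition}

This is the same bound as in~\cite{SLB}. It yields the error-free linear rate if
$\eta_k=O(\rho^k)$ for some $\rho<1-\gamma$.

\begin{proposition}[Accelerated method -- Strong convexity]\label{p4}
Under \textup{(\textbf{H})} with $\mu>0$, let
$y_k=x_k+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}(x_k-x_{k-1})$. For every $k\ge1$,
\[
f(x_k)-f(x^*)\le(1-\sqrt\gamma)^k
\Big(\sqrt{2(f(x_0)-f(x^*))}+\frac{\widehat A_k}{\sqrt L}\Big)^2,
\]
where $\widehat A_k=L\sum_{i=1}^k(1-\sqrt\gamma)^{-i/2}\eta_i$.
\end{proposition}

Here the error-free rate is preserved if $\eta_k^2=O(\rho^k)$ for some
$\rho<1-\sqrt\gamma$. In place of $\widehat A_k/\sqrt L$, the statement
in~\cite{SLB} has
$\widehat A_k\sqrt{2/\mu}+(\sum_{i\le k}(1-\sqrt\gamma)^{-i}\ve_i)^{1/2}$. The
proof given there actually yields the coefficient $\sqrt{2/L}$ rather than
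$\sqrt{2/\mu}$, and Proposition~\ref{p4} implies that sharper version as well.

\section{Discussion}

The errors are handled entirely by two lemmas about a single step, neither of
which depends on how $y_k$ is chosen. What remains for each method is a
computation that is needed even without errors, followed by a linear recursion.
Compared with~\cite{SLB,Salzo}, quadratic growth at a minimizer replaces the
$\ve$-subdifferential calculus. The sequence lemma, the separate bound on the
distances and the substitution back into the summed inequality are dropped
altogether.

The constant $\sqrt2$ in Lemma~\ref{lem:step} cannot be lowered. Equality holds
for $d=1$, $g(x)=Lx^2/2$, $h=0$, $e_k=0$, $y_{k-1}=z=0$, $c=0$ and $x_k=\eta_k$.
We do not claim that the constants in the four propositions are optimal.

\appendix
\section*{Appendix: Proofs}
\setcounter{section}{1}

We translate the origin so that $x^*=0$, and we put
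\[
F(z)=\frac2L\big(f(z)-f(0)\big),\qquad
D(z,y)=\|z-y\|^2-\frac2L\big(g(z)-g(y)-\ip{g'(y)}{z-y}\big).
\]
Then $F$ is convex, $F\ge0$ and $F(0)=0$, while~\eqref{eq:g} becomes
\begin{equation}\label{eq:D}
0\le D(z,y)\le(1-\gamma)\|z-y\|^2 .
\end{equation}
The model of $F$ used at iteration $k$ is $Q_k(z)=F(z)+D(z,y_{k-1})$. It satisfies
\begin{equation}\label{eq:model}
0\le F(z)\le Q_k(z)\le F(z)+(1-\gamma)\|z-y_{k-1}\|^2 .
\end{equation}
The term $g(z)$ cancels in $Q_k$, which leaves
\begin{equation}\label{eq:Q}
Q_k(z)=\Big\|z-y_{k-1}+\frac1Lg'(y_{k-1})\Big\|^2+\frac2Lh(z)+\text{constant}.
\end{equation}

We use one textbook fact. If $P-\|\cdot\|^2$ is proper, convex and lower
semi-continuous, then $P$ has a unique minimizer $q$, and
\begin{equation}\label{eq:growth}
P(q)+\|z-q\|^2\le P(z)\qquad\text{for all }z.
\end{equation}
(A minimizer exists by coercivity. For~\eqref{eq:growth}, rearrange
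$P(q)\le P((1-t)q+tz)\le(1-t)P(q)+tP(z)-t(1-t)\|z-q\|^2$, divide by $t$, and let
$t\downarrow0$.)

Let $p_k$ be the minimizer of $Q_k$, that is, the error-free step from $y_{k-1}$.
The first lemma says that $x_k$ is close to $p_k$, both in value and in position.

\begin{lemma}\label{lem:merge}
We have $Q_k(x_k)\le Q_k(p_k)+\eta_k^2$ and $\|x_k-p_k\|\le\eta_k$.
\end{lemma}

\begin{proof}
Drop the index $k$, and let $a=e/L$ and $\delta=\sqrt{2\ve/L}$, so that
$\eta=\|a\|+\delta$. Let $q$ minimize $P=Q+2\ip{a}{\cdot}$, and let $t=\|p-q\|$.
By~\eqref{eq:Q}, condition~\eqref{eq:step} reads $P(x)\le P(q)+\delta^2$.
Applying~\eqref{eq:growth} at $z=x$ and at $z=p$ gives $\|x-q\|\le\delta$ and
$P(x)-P(p)\le\delta^2-t^2$. Hence
\[
Q(x)-Q(p)=P(x)-P(p)+2\ip{a}{p-x}
\le\delta^2-t^2+2\|a\|(t+\delta)=\eta^2-(t-\|a\|)^2 .
\]
This proves the first claim. The second follows from it by~\eqref{eq:growth}
applied to $Q$.
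\end{proof}

The second lemma gives the cost of one inexact step.

\begin{lemma}\label{lem:step}
For every $z\in\R^d$ and every $c\ge0$,
\[
\sqrt{c+F(x_k)+\|x_k-z\|^2}\ \le\ \sqrt{c+Q_k(z)}+\sqrt2\,\eta_k .
\]
\end{lemma}

\begin{proof}
Drop the index $k$ and let $r=\sqrt{c+Q(z)}$, which we may assume finite.
By~\eqref{eq:growth}, $c+Q(p)+\|p-z\|^2\le r^2$. Since $c+Q(p)\ge0$, this also
gives $\|p-z\|\le r$. Using $F\le Q$ and Lemma~\ref{lem:merge},
\begin{align*}
c+F(x)+\|x-z\|^2&\le c+Q(p)+\eta^2+\big(\|p-z\|+\eta\big)^2\\
&\le r^2+2r\eta+2\eta^2\le(r+\sqrt2\,\eta)^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Basic method in the convex case}

\begin{proof}[Proof of Proposition~\ref{p1}]
Let $E_k=\big(\sum_{i=1}^kF(x_i)+\|x_k\|^2\big)^{1/2}$, so that $E_0=\|x_0\|$.
By~\eqref{eq:model}, $Q_k(0)\le\|x_{k-1}\|^2$. Lemma~\ref{lem:step} with $z=0$ and
$c=\sum_{i=1}^{k-1}F(x_i)$ therefore gives $E_k\le E_{k-1}+\sqrt2\,\eta_k$. By
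convexity,
\[
F\Big(\frac1k\sum_{i=1}^kx_i\Big)\le\frac{E_k^2}{k}
\le\frac1k\big(\|x_0\|+\sqrt2\,A_k\big)^2 .\qedhere
\]
\end{proof}

\subsection{Accelerated method in the convex case}

\begin{proof}[Proof of Proposition~\ref{p2}]
For $k\ge1$, let $z_k=\frac{k-1}{k+1}x_{k-1}$ and
$E_k=\big(F(x_k)+\|x_k-z_k\|^2\big)^{1/2}$. The definition of $y_k$ and the
convexity of $F$ give
\[
y_k-z_{k+1}=\frac{k+1}{k+2}(x_k-z_k),\qquad
F(z_{k+1})\le\frac{k}{k+2}F(x_k)\le\Big(\frac{k+1}{k+2}\Big)^2F(x_k).
\]
Thus $Q_{k+1}(z_{k+1})\le(\frac{k+1}{k+2})^2E_k^2$ by~\eqref{eq:model}, and
Lemma~\ref{lem:step} with $c=0$ yields
\[
(k+2)E_{k+1}\le(k+1)E_k+\sqrt2\,(k+2)\eta_{k+1}.
\]
Since $z_1=0$ and $Q_1(0)\le\|x_0\|^2$, the lemma also yields
$E_1\le\|x_0\|+\sqrt2\,\eta_1$. Summing,
\[
(k+1)E_k\le2\|x_0\|+\sqrt2\sum_{i=1}^k(i+1)\eta_i
\le2\big(\|x_0\|+\sqrt2\,\widetilde A_k\big).
\]
The result follows because $f(x_k)-f(x^*)\le\frac L2E_k^2$.
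\end{proof}

\subsection{Basic method in the strongly convex case}

\begin{proof}[Proof of Proposition~\ref{p3}]
The exact step satisfies $\|p_k\|\le(1-\gamma)\|x_{k-1}\|$. Lemma~\ref{lem:merge}
then gives $\|x_k\|\le(1-\gamma)\|x_{k-1}\|+\eta_k$, which unrolls to the stated
bound.

The contraction of the exact step is classical, and we include a proof for
completeness. Write $y=x_{k-1}$, $p=p_k$ and $u=y-(g'(y)-g'(0))/L$. By the
definition of $D$ and by~\eqref{eq:D}, for all $z$,
\[
2\ip uz=D(0,y)+D(z,0)-D(z,y)\le(1-\gamma)\big(\|y\|^2+\|z\|^2\big).
\]
It follows that $\|u\|\le(1-\gamma)\|y\|$: if $u\ne0$, then $y\ne0$, and we take
$z=\|y\|u/\|u\|$. Next, $F+D(\cdot,y)$ is minimized at $p$ and $F+D(\cdot,0)$ is
minimized at $0$. Adding~\eqref{eq:growth} for these two functions, at $z=0$ and
at $z=p$ respectively, gives
$2\|p\|^2\le D(0,y)+D(p,0)-D(p,y)=2\ip up$. Hence $\|p\|\le\|u\|$.
\end{proof}

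\subsection{Accelerated method in the strongly convex case}

\begin{proof}[Proof of Proposition~\ref{p4}]
We may assume that $f(x_0)$ is finite. Put $\theta=\sqrt\gamma$ and $x_{-1}=x_0$.
For $k\ge0$, let $z_k=(1-\theta)x_{k-1}$ and
$E_k=\big(F(x_k)+\|x_k-z_k\|^2\big)^{1/2}$. By the definition of $y_k$,
\[
y_k-z_{k+1}=\frac{1}{1+\theta}(x_k-z_k)+\frac{\theta}{1+\theta}(\theta x_k).
\]
Convexity of $\|\cdot\|^2$ and of $F-\theta^2\|\cdot\|^2$ give, respectively,
\begin{align*}
(1-\theta^2)\|y_k-z_{k+1}\|^2&\le(1-\theta)\big(\|x_k-z_k\|^2+\theta^3\|x_k\|^2\big),\\
F(z_{k+1})&\le(1-\theta)\big(F(x_k)-\theta^3\|x_k\|^2\big).
\end{align*}
Adding these and using~\eqref{eq:model}, we get
$Q_{k+1}(z_{k+1})\le(1-\theta)E_k^2$. Lemma~\ref{lem:step} with $c=0$ yields
$E_{k+1}\le\sqrt{1-\theta}\,E_k+\sqrt2\,\eta_{k+1}$, and so
\[
\sqrt{F(x_k)}\le E_k\le(1-\theta)^{k/2}E_0
+\sqrt2\sum_{i=1}^k(1-\theta)^{(k-i)/2}\eta_i .
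\]
Finally, $E_0^2=F(x_0)+\gamma\|x_0\|^2\le2F(x_0)$, by~\eqref{eq:growth} applied to
$F/\gamma$. Multiplying the last display by $\sqrt{L/2}$ and squaring completes
the proof.
\end{proof}

\end{document}
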